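# A limit-set proof of convergence for least-squares integral policy iteration with precompact iterates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive optimal control; Policy iteration; Neural networks; Least squares

## Abstract

This paper gives a short convergence proof for the neural network policy iteration of Vrabie and Lewis (2009). Their main theorem is false as printed, as counterexamples show, so a corrected version is proved. We assume an admissible initial policy, a complete set of activation functions, and iterates whose closed loops are Lipschitz and leave a compact domain invariant. If the iterates are also precompact, with continuously differentiable limit costs and Lipschitz limit closed loops, then the Critic and the Actor converge uniformly to the optimal cost and control. The convergence is joint in the number of iterations and the number of neurons. The precompactness condition is equivalent to this convergence together with convergence at each fixed iteration, to limits of the same regularity. Under a further condition at the origin, every policy is admissible once the network is large enough. The proof works directly on the set of limit points and uses no convergence theorem for exact policy iteration.

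## 1. Introduction

An optimal feedback controller for a nonlinear plant is described by the Hamilton–Jacobi–Bellman (HJB) equation. This equation can seldom be solved in closed form, and writing it down requires a model of the plant. Policy iteration addresses the first difficulty by alternately computing the cost of a controller and using that cost to construct a better one. Its reinforcement learning versions address the second by estimating the cost from measurements. In an Actor/Critic structure, the Critic holds the estimate and the Actor applies the resulting feedback.

For linear systems the convergence of policy iteration was established by Kleinman (1968). The nonlinear method goes back to Leake and Liu (1967) and Saridis and Lee (1979). Galerkin and least-squares implementations were given by Beard, Saridis, and Wen (1997) and Abu-Khalaf and Lewis (2005). Vrabie and Lewis (2009) studied an integral form that does not use the internal dynamics. Denote by $V_L^{(i)}$ and $\mu_L^{(i)}$ their Critic and Actor at iteration $i$ with $L$ neurons, and by $V^*$ and $u^*$ the optimal cost and control. Their main result, Theorem 4, asserts that for every $\varepsilon>0$ there are $i_0,L_0$ such that, for all $i\ge i_0$ and $L\ge L_0$,

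- (i) $\sup_\Omega|V_L^{(i)}-V^*|<\varepsilon$;
- (ii) $\sup_\Omega|\mu_L^{(i+1)}-u^*|<\varepsilon$;
- (iii) $\mu_L^{(i)}$ is admissible on the domain $\Omega$.

Their argument passes from the residual to the weights, then to convergence in the mean, and then to uniform convergence. It continues by induction on $i$ and ends by citing the convergence of the exact iteration.

Later work has shown that such arguments need more hypotheses. Lee, Park, and Choi (2014) and Ehring, Azmi, and Haasdonk (2025) point out that an improved policy need not leave the domain invariant. Meng et al. (2024) compare neural and exact iterates at each fixed iteration, under a hypothesis on the Lipschitz constants of the approximations. The closest antecedent of the present paper is Kundu and Kunisch (2020, Proposition 2). They identify the limit of the exact iteration, assuming equicontinuous gradients and a continuously differentiable limit.

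The printed theorem cannot be proved at full strength, because each of (i)–(iii) can fail (Section 6). We therefore prove it with additional hypotheses. Throughout, the closed loops are assumed to be Lipschitz and to leave $\Omega$ invariant. Statements (i) and (ii) are obtained under a compactness condition (C). This condition holds whenever the convergence claimed in Theorems 3 and 4 of Vrabie and Lewis takes place with limits in the regularity class considered here. Statement (iii) is obtained, for all $i\ge0$, under a further sufficient condition (N) at the origin. Both conditions involve the iterates, and we do not derive them from the plant data.

The proof has two steps. First, every limit point of the algorithm has zero Bellman residual. Second, the limit point of largest integrated cost cannot be a strict improvement of its predecessor, and so it is optimal. No series expansions, Gram matrix estimates, uniqueness theorem for the HJB equation or interchange of limits are needed. Convergence of the exact iteration comes out as a consequence. The second step adapts the limit-set reasoning of Zangwill (1969) and LaSalle (1976).

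Section 2 formulates the problem and Section 3 recalls exact policy iteration. Convergence of the neural network algorithm is proved in Section 4, and admissibility in Section 5. Section 6 presents the counterexamples.

## 2. Background on the optimal control problem

Let $\Omega\subset\mathbb R^n$ be compact and equal to the closure of its interior, with $0\in\operatorname{int}\Omega$. Consider the system and running cost

$$\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+|u|_R^2,\qquad |u|_R^2=u^{\mathrm T}Ru. \tag{1}$$

Here $u\in\mathbb R^m$, the functions $f,g,Q$ are continuous, $f(0)=0$, $Q$ is positive definite, and $R$ is symmetric and positive definite. The supremum norm on $\Omega$ is written $\|\cdot\|$.

**Definition 1 (Policy, admissible policy).** A *policy* is a continuous map $\mu:\Omega\to\mathbb R^m$ whose closed loop $F_\mu=f+g\mu$ is Lipschitz and leaves $\Omega$ forward invariant. Its flow is $X_t^\mu$ and its cost is

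$$V^\mu(x)=\int_0^\infty r\big(X_t^\mu x,\mu(X_t^\mu x)\big)\,dt. \tag{2}$$

It is *admissible* if $\mu(0)=0$, the origin is stable and attracts every point of $\Omega$, and $V^\mu$ is finite.

The optimal cost $V^*(x)$ is the infimum of $\int_0^\infty r\,dt$ over trajectories from $x$, with continuous inputs, that stay in $\Omega$ and tend to $0$. Thus $V^*\le V^\mu$ for every admissible $\mu$. For $W\in C^1(\Omega)$ put

$$\kappa W=-\tfrac12R^{-1}g^{\mathrm T}\nabla W. \tag{3}$$

The HJB equation is $r(x,\kappa W)+\nabla W^{\mathrm T}(f+g\,\kappa W)=0$. When $V^*\in C^1(\Omega)$ we write $u^*=\kappa V^*$.

Two textbook facts about a policy $\mu$ with $\mu(0)=0$ will be used (see Khalil, 2002). If some positive definite $W\in C^1(\Omega)$ satisfies $\nabla W^{\mathrm T}F_\mu<0$ off the origin, then the origin is stable and attracts $\Omega$ (Lyapunov's theorem). If the origin is stable and attracts $\Omega$, then the attraction is uniform, since $\Omega$ is compact.

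## 3. Policy iteration with exact evaluation

### 3.1. The algorithm

Starting from an admissible $\mu^{(0)}$, the exact iteration is

$$V^{(i)}=V^{\mu^{(i)}},\qquad \mu^{(i+1)}=\kappa V^{(i)}. \tag{4}$$

Fix any sampling time $T>0$. The reinforcement collected over one sampling interval is

$$c_\mu(x)=\int_0^T r\big(X_t^\mu x,\mu(X_t^\mu x)\big)\,dt.$$

It is continuous and nonnegative, and it is positive for $x\ne0$. By compactness,

$$c_\mu(x_l)\to0\quad\Longrightarrow\quad x_l\to0. \tag{5}$$

**Definition 2 (Pair, exact pair).** A *pair* $(\mu,W)$ consists of a policy $\mu$ and a function $W\in C^1(\Omega)$ with $W(0)=0$. Its *residual* is

$$\delta_{\mu,W}=c_\mu+W\circ X_T^\mu-W. \tag{6}$$

The pair is *exact* if its residual vanishes on $\Omega$. The distance between two pairs is $\|\mu-\mu'\|+\|W-W'\|$.

### 3.2. Properties of exact evaluation

The next lemma is the classical improvement and verification argument (Saridis & Lee, 1979), with a margin $\theta$ added. For evaluation in integral form, see also Lee and Sutton (2021).

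**Lemma 1.** *Let $(\mu,W)$ be an exact pair.*

- *(a) The policy $\mu$ is admissible and $W=V^\mu$.*
- *(b) If a policy $\nu$ satisfies $|\nu-\kappa W|_R^2\le\theta Q$ on $\Omega$, with $0\le\theta<1$, then $\nu$ is admissible and $V^\nu\le W/(1-\theta)$.*
- *(c) If $\mu=\kappa W$, then $W$ solves the HJB equation and $W=V^*$.*

The Appendix contains the proof.

## 4. Neural network approximation of the HJB solution

### 4.1. Least-squares approximation of the cost

Let the activation functions $\phi_j\in C^1(\Omega)$ vanish at $0$. We assume that they are *complete*, in the sense that their span is uniformly dense in the continuous functions vanishing at $0$. This is weaker than the completeness in $C^1$ required by Vrabie and Lewis. Their algorithm starts from $\mu_L^{(0)}=\mu^{(0)}$ and repeats

$$V_L^{(i)}\in\mathop{\arg\min}_{W\in\operatorname{span}\{\phi_1,\dots,\phi_L\}}\int_\Omega\big(\delta_{\mu_L^{(i)},W}\big)^2dx,\qquad \mu_L^{(i+1)}=\kappa V_L^{(i)}. \tag{7}$$

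Any minimizer may be selected. Write $p_L^{(i)}=(\mu_L^{(i)},V_L^{(i)})$.

**Assumption 1.** The policy $\mu^{(0)}$ is admissible and, for all sufficiently large $L$, every $\mu_L^{(i)}$ is a policy.

This makes (7) meaningful, since the sampled states are then unique and lie in the domain of the Critic. Invariance of $\Omega$ is assumed here, whereas Vrabie and Lewis attribute it to admissibility. No stability is assumed for $i\ge1$.

**Condition (C).** Every sequence $p_{L_k}^{(i_k)}$ with $L_k\to\infty$ has a subsequence that converges to a pair.

A pair that is the limit of such a sequence will be called a *limit pair*. The following continuity properties allow us to pass to the limit.

**Lemma 2.** *Let the pairs $(\mu_k,W_k)$ converge to the pair $(\mu,W)$.*

- *(a) The flows converge uniformly on $\Omega$ over bounded time intervals, and the residuals converge uniformly.*
- *(b) If also $\kappa W_k\to\nu$ uniformly, then $\nu=\kappa W$.*

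This lemma is also proved in the Appendix.

### 4.2. Convergence of the residual to zero

Call a pair *trapping* if $X_{NT}^\mu(\Omega)\subset\operatorname{int}\Omega$ for some integer $N\ge1$. The trapping pairs form an open set, by Lemma 2(a). Every pair with an admissible policy is trapping, by uniform attraction.

The next lemma is the only place in the convergence proof where least squares is used. In the limit, the normal equations say that the residual is the density of an invariant signed measure. We then use the familiar fact that such a measure is carried by the maximal invariant set.

**Lemma 3.** *A trapping limit pair is exact.*

**Proof.** Let $(\mu,W)$ be the pair, $\delta$ its residual, and $X=X_T^\mu$. Extend $F_\mu$ to a Lipschitz field on $\mathbb R^n$, so that $X$ is a homeomorphism of $\mathbb R^n$. The compact sets $X^l(\Omega)$ decrease to a nonempty compact set $A\subset\operatorname{int}\Omega$ with $X(A)=A$. Hence $X(\partial A)=\partial A$.

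By Lemma 2(a), the normal equations of (7) give in the limit

$$\int_\Omega\delta\,P\,dx=\int_\Omega\delta\,(P\circ X)\,dx \tag{8}$$

for every $P=\phi_j$. Equation (8) is trivial for constant $P$, so by completeness it holds for every continuous $P$. It may therefore be iterated, replacing $X$ by $X^l$. Take $P=\delta\cdot\operatorname{dist}(\cdot,A)$. Then $P\circ X^l\to0$ uniformly, and so

$$\int_\Omega\delta^2\operatorname{dist}(x,A)\,dx=0.$$

Thus $\delta=0$ on $\operatorname{int}\Omega\setminus A$, and by continuity on $\partial A$.

Let $x\in\partial A$ and put $x_l=X^lx\in\partial A$ for $l\in\mathbb Z$. Then $c_\mu(x_l)=W(x_l)-W(x_{l+1})$. Since $W$ is bounded, the series $\sum_{l\in\mathbb Z}c_\mu(x_l)$ converges, and (5) gives $x_l\to0$ as $l\to\pm\infty$. The series therefore telescopes to zero, which forces $x=0$. A point of $A$ farthest from the origin lies on $\partial A$, so $A=\{0\}$. Hence $\delta$ vanishes on a dense subset of $\Omega$, and so everywhere. □

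We record two consequences of (C).

*Compactness.* The set $\Lambda$ of limit pairs is nonempty and compact, and so is the subset $\Lambda_\infty$ of those obtained with $i_k\to\infty$. Indeed, given a sequence in either set, approximate its $k$th term within $1/k$ by an iterate with $L\ge k$ (and $i\ge k$, for $\Lambda_\infty$), and apply (C).

*Predecessors.* Let $p_{L_k}^{(i_k)}\to(\mu,W)$ with $L_k\to\infty$. If $i_k=0$ infinitely often, then $\mu=\mu^{(0)}$. Otherwise a subsequence of $p_{L_k}^{(i_k-1)}$ converges to a limit pair $(\mu^-,W^-)$, called a *predecessor*, and Lemma 2(b) gives

$$\mu=\kappa W^-. \tag{9}$$

In particular, every element of $\Lambda_\infty$ has a predecessor in $\Lambda_\infty$.

**Theorem 1.** *Under Assumption 1 and (C), every limit pair is exact.*

**Proof.** The set $E$ of exact limit pairs is closed in $\Lambda$, hence compact. By Lemma 3 it contains every limit pair whose policy is admissible, and in particular those obtained with $i_k=0$. Its elements are trapping by Lemma 1(a). Choose $\rho>0$ so that every pair at distance at most $\rho$ from $E$ is trapping.

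Suppose that, for arbitrarily large $L$, there is a first index $i_L$ with $\operatorname{dist}(p_L^{(i_L)},E)>\rho$. These iterates have a limit pair $(\mu,W)\notin E$. Either $\mu=\mu^{(0)}$, or there is a predecessor at distance at most $\rho$ from $E$. That predecessor is exact by Lemma 3, so $\mu$ is admissible by (9) and Lemma 1(b). In both cases $(\mu,W)\in E$, a contradiction.

Every limit pair is therefore at distance at most $\rho$ from $E$, and Lemma 3 applies to it. □

### 4.3. Convergence to the solution of the HJB equation

We can now prove the main result. Part I is statements (i) and (ii). Part II is the convergence claimed in Theorem 3 of Vrabie and Lewis.

**Theorem 2 (Convergence).** *Let the activation functions be complete and let Assumption 1 hold. Then (C) holds if and only if both of the following do.*

*I. $(u^*,V^*)$ is a pair, and for every $\varepsilon>0$ there are $i_0,L_0$ such that*

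$$\|V_L^{(i)}-V^*\|<\varepsilon,\qquad\|\mu_L^{(i+1)}-u^*\|<\varepsilon\qquad(i\ge i_0,\ L\ge L_0). \tag{10}$$

*II. For every $i$, the exact iterate $(\mu^{(i)},V^{(i)})$ is a pair, and $p_L^{(i)}$ converges to it as $L\to\infty$.*

*In that case $u^*$ is admissible, $V^*$ solves the HJB equation, and the exact iterates converge uniformly to $(u^*,V^*)$.*

**Proof.** Assume (C). Choose $(\mu,W)\in\Lambda_\infty$ maximizing $\int_\Omega W\,dx$, and a predecessor $(\mu^-,W^-)\in\Lambda_\infty$. Both are exact by Theorem 1. By (9) and Lemma 1(a) and (b),

$$W=V^{\kappa W^-}\le W^-.$$

Maximality and continuity force $W=W^-$. Hence $\mu=\kappa W$, and Lemma 1 shows that $W=V^*$, that $V^*$ solves the HJB equation, and that $u^*=\mu$ is admissible.

The Critic of any element of $\Lambda_\infty$ is the cost of an admissible policy, so it is at least $V^*$. Its integral is at most that of $V^*$, so it equals $V^*$. This applies to its predecessor too, and (9) shows that its policy is $u^*$. Thus $\Lambda_\infty=\{(u^*,V^*)\}$, which together with (C) gives I.

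For II, use induction on $i$. Every subsequential limit of $p_L^{(i)}$ has policy $\mu^{(i)}$, by definition if $i=0$ and by (9) otherwise. Its Critic is $V^{(i)}$, by Theorem 1 and Lemma 1(a). Condition (C) then gives convergence. Letting $L\to\infty$ in (10) shows that the exact iterates converge.

Conversely, any sequence $(i_k,L_k)$ with $L_k\to\infty$ has a subsequence on which $i_k$ is constant or tends to infinity. Along it the iterates converge to a pair, by II or I respectively. □

## 5. Admissibility of the Actor

Uniform closeness to $u^*$ does not determine whether the origin is stable. We add the following local condition.

**Condition (N).** There is $q>0$ with $Q(x)\ge q|x|^2$ on $\Omega$. Moreover, there are matrices $K_L^{(i)}$ and a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, such that

$$|\mu_L^{(i)}(x)-K_L^{(i)}x|\le\omega(|x|)\,|x| \tag{11}$$

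on a fixed ball about the origin, for all $i\ge1$ and all large $L$.

**Theorem 3 (Admissibility).** *Let the activation functions be complete, and let Assumption 1, (C) and (N) hold. Then there is $L_0$ such that $\mu_L^{(i)}$ is admissible for all $L\ge L_0$ and all $i\ge0$.*

**Proof.** Otherwise there are inadmissible policies $\mu_k=\mu_{L_k}^{(i_k)}$ with $L_k\to\infty$ and $i_k\ge1$. By (C), (9) and Theorem 1, we may assume that $\mu_k\to\kappa W^-$ uniformly, where $(\mu^-,W^-)$ is exact.

Fix a small $s>0$. Evaluating (11) on $|x|=s$ shows that the matrices belonging to $\mu_k$ and $\mu_l$ differ in operator norm by at most $\|\mu_k-\mu_l\|/s+2\omega(s)$. Applying (11) again and letting $l\to\infty$ gives

$$|\mu_k(x)-\kappa W^-(x)|\le\big(\|\mu_k-\kappa W^-\|/s+4\omega(s)\big)|x|$$

for $|x|\le s$. The same inequality is trivial for $|x|\ge s$. Taking $s$ small and then $k$ large yields $|\mu_k-\kappa W^-|_R^2\le Q/2$. By Lemma 1(b), $\mu_k$ is admissible, a contradiction. □

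Both conditions follow from bounds on the derivatives of the Critics.

**Corollary 1.** *Let $\Omega$ be convex, let $f,g$ be Lipschitz, let the activation functions be complete, and let Assumption 1 hold. If the Critics are bounded in $C^2(\Omega)$, uniformly in $i$ and $L$, then (i) and (ii) hold. If they are also uniformly bounded in $C^3$ on a fixed ball about $0$, every $\nabla\phi_j(0)$ is zero, and $Q\ge q|x|^2$ for some $q>0$, then (iii) holds as well.*

**Proof.** By the Arzelà–Ascoli theorem, any sequence of iterates has a subsequence whose Critics converge in $C^1$ and whose policies converge uniformly. The closed loops have a common Lipschitz constant. The limit closed loop is therefore Lipschitz, and its trajectories are limits of trajectories in $\Omega$. This gives (C). Under the further hypotheses, Taylor's formula gives (11) with $\omega$ linear. Apply Theorems 2 and 3. □

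## 6. Counterexamples

In the three examples below, $V^*$ and all the exact costs are positive definite and $C^1$, and all the exact policies are admissible. The activation functions can be taken linearly independent and complete in $C^1$. For an admissible $\mu$, the differences $\phi_j\circ X_T^\mu-\phi_j$ are then linearly independent too, because a continuous function invariant under $X_T^\mu$ is constant. Thus Facts 1–4 of Vrabie and Lewis are satisfied.

### 6.1. Example 1: failure of (iii) for all smooth activation functions

On $\Omega=[-1,1]$ take

$$\dot x=x|x|^{3/2}+xu,\qquad Q=3|x|^3,\qquad R=1.$$

Substitution and Lemma 1(c) give $V^*=4|x|^{3/2}$ and $u^*=-3|x|^{3/2}$. Start from $\mu^{(0)}=u^*$. For any $W\in C^2$, the closed loop of $\kappa W$ is

$$\dot x=x|x|^{3/2}-\tfrac12W'(0)x^2+O(|x|^3).$$

If $W'(0)\le0$, the right side is positive for small $x>0$. If $W'(0)>0$, it is negative for small $x<0$. The origin is unstable in either case. With $C^2$ activation functions, polynomials included, no updated policy is admissible, however accurate the Critic may be.

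### 6.2. Example 2: failure of (ii) under Assumption 1

On $\Omega=[-1,1]$ take

$$f=-x,\qquad g=1-x^2,\qquad Q=x\sinh x+\tfrac14g^2\sinh^2x,\qquad R=1.$$

Then $V^*=\cosh x-1$. Start from $\mu^{(0)}=u^*=-\frac12g\sinh x$. Since $g(\pm1)=0$ and $f$ points inward, every smooth feedback is a policy. Assumption 1 therefore holds for smooth activation functions.

Let the $\phi_{2k-1}$ be any complete, linearly independent polynomials vanishing at $0$, for instance $x^k$. Let $\phi_{2k}=V^*+s_k$, where $s_k$ is smooth, $\|s_k'\|=1$, and $s_k$ is supported in an interval $J_k$ of length $\eta_k$. The $J_k$ are chosen inside fixed, pairwise disjoint subintervals of $[\frac12,\frac34]$. The whole family is linearly independent, as one sees by restricting first to $[-1,0]$ and then to each $J_k$.

Fix $k$ and $s_1,\dots,s_{k-1}$, put $L=2k$, and let $\eta_k\to0$. We claim that, for each fixed $i$, the weight vector of $V_L^{(i)}$ tends to $e=(0,\dots,0,1)$.

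Suppose that $i=0$ or that the claim holds for $i-1$. Then $\mu_L^{(i)}-u^*$ is bounded and tends uniformly to zero off $J_k$. On $J_k$ the closed loop satisfies

$$\dot x\le-\tfrac12+\tfrac9{32}+o(1)<-\tfrac15,$$

so a trajectory spends at most time $5\eta_k$ there. Apply Gronwall's inequality with the Lipschitz constant of $F_{u^*}$. It shows that the flow on $[0,T]$ and the reinforcement converge uniformly to those of $u^*$. Also $\|s_k\|\le\eta_k$. The normal equations therefore converge to those for the policy $u^*$ and the independent functions $\phi_1,\dots,\phi_{2k-1},V^*$. These equations are nonsingular and have solution $e$, which proves the claim.

Since $\|\kappa s_k\|\ge\frac7{32}>\frac15$, the $\eta_k$ can be chosen successively so small that

$$\|\mu_{2k}^{(i+1)}-u^*\|>\tfrac15\qquad(0\le i\le k).$$

This contradicts (ii). Hence (C) does not follow from the other hypotheses of Theorem 2, even when the plant and the optimal cost are analytic.

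### 6.3. Example 3: failure of (i) and of the exact iteration

Let $\Omega=[-1,2]\times[-\pi,\pi]$, with coordinates $(x,y)$. Choose a smooth $a(x)\ge0$ equal to $1$ for $x\le\frac12$ and to $0$ for $x\ge1$. Choose a smooth $b(x)$ that is zero for $x\le1$ and positive for $x>1$. Put $\tau(x)=\int_1^xb(s)^2s^{-1}ds$, and scale $b$ so that $\tau(2)=\pi^2$. Consider

$$\dot x=-x,\qquad\dot y=-a(x)y+b(x)u,\qquad R=1.$$

With $U=Mx^2+ay^2+1-\cos y$, set

$$Q=-\nabla U^{\mathrm T}f=2Mx^2+(xa'+2a^2)y^2+ay\sin y.$$

This is positive definite for large $M$. For $x\le1$ the input has no effect, and zero input has cost $U$. From a point with $x>1$, an input that is switched off on reaching $x=1$ has cost

$$Mx^2+\int_0^{\ln x}u^2dt+1-\cos z,\qquad z=y(\ln x). \tag{12}$$

Start from $\mu^{(0)}=0$. Suppose that $\mu^{(i)}$ is smooth and vanishes for $x\le1$ and on the edges $y=\pm\pi$. Then it is admissible, and $V^{(i)}=\int_0^{\ln2}r\,dt+U\circ X^{\mu^{(i)}}_{\ln2}$ is smooth. On the edges with $x>1$ we have $u=0$ and $\sin z=0$. Equation (12) therefore gives $V^{(i)}=Mx^2+2$ and $\partial_yV^{(i)}=0$ there. Hence $\mu^{(i+1)}=-\frac12b\,\partial_yV^{(i)}$ has the same properties as $\mu^{(i)}$. By induction,

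$$V^{(i)}(2,\pi)=4M+2\quad\text{for all }i.$$

On the other hand, the Cauchy–Schwarz inequality and its case of equality give, for $x>1$,

$$V^*(x,y)=Mx^2+\min_{|z|\le\pi}\Big[\frac{(z-y)^2}{\tau(x)}+1-\cos z\Big].$$

The choice $z=0$ shows that $V^*(2,\pi)\le4M+1$.

It remains to check that $V^*\in C^1(\Omega)$. For $0<y\le\pi$, any minimizer lies in $[0,y]$. On that interval the derivative of the bracket is strictly concave, negative at $0$ and nonnegative at $y$. The minimizer is therefore unique and satisfies $y-z=\frac12\tau\sin z$. Negative $y$ is symmetric, and $y=0$ gives $z=0$. Being unique, the minimizer is continuous in $(x,y)$, and the envelope formula gives

$$\nabla V^*=\big(2Mx-\tfrac14\tau'\sin^2z,\ \sin z\big).$$

This joins $\nabla U$ continuously at $x=1$.

Thus the exact costs do not converge to $V^*$, contrary to Theorem 1 of Vrabie and Lewis. Now take activation functions whose span contains all the $V^{(i)}$. For each $i$, the iterates of (7) coincide with the exact ones when $L$ is large, so (i) fails too.

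**Remark 1.** Here $u^*=-\frac12b\sin z$ is continuous, which is the regularity required in the definition of admissibility of Vrabie and Lewis. It is not Lipschitz at the points where $\tau=2$ and $y=\pm\pi$. Requiring a Lipschitz optimal closed loop would exclude this example, but not Examples 1 and 2.

## 7. Conclusions

The convergence theorem for least-squares integral policy iteration needs hypotheses beyond the printed ones. With complete activation functions and Assumption 1, the compactness condition (C) is equivalent to convergence to the expected pairs, both at each fixed iteration and jointly in $i$ and $L$. The proof rests on the normal equations and one maximization over the limit set. Adding (N) gives admissibility at every iteration for all sufficiently large networks. Conditions on the plant and the activation functions that guarantee (C) in advance are not established here.

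## Appendix

**Proof of Lemma 1.** Put $x_l=X_{lT}^\mu x$. Exactness gives

$$\sum_{l=0}^{N-1}c_\mu(x_l)=W(x)-W(x_N).$$

The right side is bounded, so $x_l\to0$ by (5). Letting $N\to\infty$ gives $W=V^\mu$. In particular $W$ is positive definite, and so $\nabla W(0)=0$.

Differentiating $W(X_t^\mu x)=\int_t^\infty r\,ds$ at $t=0$ gives $r(x,\mu)+\nabla W^{\mathrm T}F_\mu=0$. Completing the square, we obtain for every $u\in\mathbb R^m$

$$r(x,u)+\nabla W^{\mathrm T}(f+gu)=|u-\kappa W|_R^2-|\mu-\kappa W|_R^2. \tag{13}$$

Consequently

$$\nabla W^{\mathrm T}F_\nu\le-(1-\theta)\,r(x,\nu) \tag{14}$$

holds for $\nu=\mu$ with $\theta=0$, and for every $\nu$ as in (b). At $x=0$ it forces $\nu(0)=0$. By Lyapunov's theorem, the origin is stable and attracts $\Omega$. Integrating (14) gives $(1-\theta)V^\nu\le W$. This proves (a) and (b).

If $\mu=\kappa W$, then (13) with $u=\mu$ is the HJB equation. Moreover, the right side of (13) is nonnegative for every $u$. Integrating along any trajectory in $\Omega$ that tends to $0$ gives $W\le V^*$. Since $V^*\le V^\mu=W$, (c) follows. □

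**Proof of Lemma 2.** (a) Let $\ell$ be a Lipschitz constant of $F_\mu$. Gronwall's inequality gives

$$\|X_t^{\mu_k}-X_t^\mu\|\le te^{\ell t}\,\|g\|\,\|\mu_k-\mu\|.$$

Convergence of the residuals follows from (6) and uniform continuity.

(b) Let $g_j$ be a column of $g$ and let $x\in\operatorname{int}\Omega$. By Peano's theorem, $\dot\gamma=g_j(\gamma)$ has a local solution with $\gamma(0)=x$. By (3),

$$W_k(\gamma(s))-W_k(x)=-2\int_0^s(R\,\kappa W_k)_j(\gamma(t))\,dt.$$

Let $k\to\infty$ and differentiate at $s=0$. This gives $g_j^{\mathrm T}\nabla W=-2(R\nu)_j$ at $x$. Hence $\nu=\kappa W$ in the interior of $\Omega$, and on all of $\Omega$ by continuity. □
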